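# One Good at a Time: Dimension-Free Generalization of Walrasian Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prices that clear a market on one sample of buyers can overfit, so that the next sample over-demands some goods. With $m$ goods, existing guarantees prevent this only when each good has supply $\tilde O(m/\varepsilon^2)$ for unit-demand buyers, or $\tilde O(m^2/\varepsilon^2)$ in general. We show that for unit-demand buyers the correct threshold is $\Theta(\log m/\varepsilon^2)$. Each good obeys the over-demand bound it would obey if it were the only good for sale. The proof uses a half-empirical equilibrium, in which one good is priced from the distribution and all others from the sample. When all goods sell out and ties have probability zero, the demand shares at the highest equilibrium prices are exactly Dirichlet distributed. For gross-substitutes buyers who take up to $K$ goods, supply $O(K\log m/\varepsilon^2)$ suffices and $\Omega(K)$ is necessary.

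## 1 INTRODUCTION

Walrasian prices let buyers reach an efficient allocation by choosing what they like best. In practice, prices are computed from past buyers and then shown to new ones. They are therefore a learned model, and they can overfit.

Hsu et al. (2016) formalized this problem. Draw $n$ buyers, compute equilibrium prices for $m$ goods with supplies $s_1,\dots,s_m$, and post them to $n$ fresh buyers from the same distribution. How large must $s_j$ be for the new demand to stay below $(1+\varepsilon)s_j$? They proved that $\tilde O(m/\varepsilon^2)$ suffices for unit-demand buyers, and that $\tilde O(m^2/\varepsilon^2)$ suffices in general.

These bounds say nothing about a market with many goods in moderate supply, and they leave open whether any polynomial dependence on $m$ is needed. Uniform convergence cannot remove it. Even for unit-demand buyers, the sets of buyers who demand a given good, as prices vary, have VC dimension at least $m-1$.

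We answer the question using an idea of Cousins, Kumar and Venkatasubramanian (2024). To bound how much a shared model overfits one group, they trap the model in a *half-empirical* class, built from that group's distribution and the other groups' samples. For us, the shared model is the price vector, and a group consists of the customers of one good. We show that in this setting the half-empirical construction loses nothing to the other goods.

Section 2 gives notation and earlier work. Section 3 constructs the half-empirical equilibrium and derives bounds on demand and welfare, an exact joint law, and an extension to gross substitutes. Section 4 gives lower bounds. Proofs are in Appendix A.

## 2 BACKGROUND

### 2.1 Preliminaries

There are $m$ goods with integer supplies $s_j\ge1$. A buyer is a valuation $v:2^{[m]}\to\mathbb R\cup\{-\infty\}$ with $v(\emptyset)=0$. Her *indirect utility* at prices $p\in\mathbb R^m$ is
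$$u_v(p)=\max_{B\subseteq[m]}\Big(v(B)-\sum_{k\in B}p_k\Big),$$
and she *demands* the maximizing bundles. The sample $S$ consists of $n$ independent buyers from a distribution $\mathcal D$.

**Buyer Classes.** A buyer has *bundle size at most $K$* if $v(B)=-\infty$ whenever $|B|>K$. The case $K=1$ is *unit demand*. We then identify $v$ with a vector in $\mathbb R^m$ and add an outside option $0$ with $v_0=p_0=0$, so that $u_v(p)=\max_{0\le k\le m}(v_k-p_k)$.

Unit-demand buyers belong to the class of *gross substitutes*, as do all buyers in this paper. For such buyers $u_v$ is $L^\natural$-convex (Fujishige and Yang, 2003; Murota, 2003). This means that for all $p,q\in\mathbb R^m$ and $c\ge0$,
$$u_v\big((q-c\mathbf 1)\vee p\big)+u_v\big(q\wedge(p+c\mathbf 1)\big)\le u_v(p)+u_v(q),\tag{1}$$
where $\vee$ and $\wedge$ act coordinatewise. The case $c=0$ is submodularity.

**Definition 1 (Walrasian Prices).** A vector $p\ge0$ is *Walrasian* for $S$ if some feasible allocation gives each buyer a demanded bundle and sells out every good with positive price.

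We use two standard facts (Gul and Stacchetti, 1999; Murota, 2003). First, each Walrasian vector supports every welfare-maximizing allocation. Second, the Walrasian vectors are exactly the minimizers over $p\ge0$ of the convex function
$$\Phi_S(p)=\sum_{v\in S}u_v(p)+\sum_{k=1}^m s_kp_k,$$
whose minimum is the optimal welfare. Since $\Phi_S$ also satisfies (1), there is a largest Walrasian vector, which we denote by $\bar p$.

**Definition 2 (Cells).** The *cell* $C_j(p)$ is the set of buyers who *strictly demand* $j$ at $p$, meaning that $j$ lies in every bundle they demand. The *population demand* is $D_j(p)=\mathcal D(C_j(p))$. For unit demand, $C_0(p)$ and $D_0(p)$ refer to buyers whose unique best option is $0$.

A unit-demand distribution is *tie-free* if $v_k-v_l$ has no atoms for all $0\le k<l\le m$. Every distribution with a density is tie-free, and then demand and strict demand agree almost surely. With atoms, no prices can control buyers who break ties badly, as the case of identical buyers shows. We therefore state general results for strict demand.

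**Statistical Background.** If $B$ is binomial with mean $\lambda$, then
$$\Pr(B\le a)\le e^{-(\lambda-a)^2/(2\lambda)}\ \ (a\le\lambda),\qquad \Pr(B\ge a)\le e^{-(a-\lambda)^2/(2a)}\ \ (a\ge\lambda).\tag{2}$$

### 2.2 Related work

To our knowledge, the bounds of Hsu et al. (2016) are the best available for the generalization of Walrasian prices. They follow from uniform convergence over all price vectors. To see the limit of that method, fix a good $j$, and for each $k\ne j$ take a buyer who values $j$ at $1$, $k$ at $2$, and other goods at $0$. With $p_j=0$, the choices $p_k\in\{0,3\}$ shatter these $m-1$ buyers.

**Online allocation.** Devanur and Hayes (2009), Feldman et al. (2010) and Agrawal et al. (2014) learn dual prices from early arrivals, and their requirements also grow polynomially in $m$. Logarithmic or polylogarithmic capacities suffice for algorithms that keep re-solving the problem or updating prices (Kesselheim et al., 2014; Ghuge et al., 2025). Those results cover more general packing problems and arrival models than ours, but they do not concern a fixed equilibrium price vector.

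**Exact distribution-free laws.** Wilks (1941) found the Beta law for the coverage of intervals between order statistics. Tukey (1947) extended it to blocks cut off one at a time. Related laws hold for stopping sets (Zuyev, 1999) and for scenario programs (Campi and Garatti, 2008). Our counting and moment arguments are adapted from this literature. Dempster (1972) studied random polytopes that amount to sets of equilibrium prices for logit values, and Dirichlet laws appear there. The spanning trees in our proof of Theorem 7 are those of the tropical Cramer rule (Richter-Gebert et al., 2005).

**Optimal transport.** Unit-demand prices are semi-discrete transport potentials, for which limit theorems are known at fixed $m$ (del Barrio et al., 2024). Transport also defines multivariate ranks (Chernozhukov et al., 2017; Hallin et al., 2021). Prediction regions based on these ranks have been calibrated on held-out data (Thurin et al., 2025), or shown to be valid on average over the sample (Ndiaye, 2025). Corollary 8 gives the full law of their coverage without splitting the sample.

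## 3 BOUNDING OVER-DEMAND AT LEARNED PRICES

Fix a good $j$. Cousins et al. (2024) can condition on the other groups because group membership is given in advance. Here the prices decide who buys $j$, so the groups themselves depend on the data. We need a restricted class that does not depend on whichever buyers turn out to lie in it.

### 3.1 Half-Empirical Cells

Suspend the supply constraint of good $j$, fix its price at $t\in\mathbb R$, and let the other goods clear. Formally, let $p_S(t)$ be the largest minimizer of $\Phi_S$ on the *slice*
$$\{p:\ p_j=t,\ \ p_k\ge0\text{ for }k\ne j\}.$$
It exists because the minimizers form a nonempty compact lattice. Write $C_S(t)=C_j(p_S(t))$. These definitions apply to any finite list $S$, including the empty one.

**Lemma 3 (Nested Cells).** *For gross-substitutes buyers, the following hold.*

1. *For $c\ge0$, we have $p_S(t)\le p_S(t+c)\le p_S(t)+c\mathbf 1$ and $C_S(t+c)\subseteq C_S(t)$.*
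2. *If $p$ is Walrasian, then $C_j(p)\subseteq C_S(p_j)$, and at most $s_j$ members of $S$ lie in $C_S(p_j)$.*
3. *If $S'$ is obtained by adding buyers to $S$, then $C_S(t)\subseteq C_{S'}(t)$.*
4. *If $v$ is unit-demand and lies in $C_S(t)$ or in $C_{S+v}(t)$, then $p_{S+v}(t)=p_S(t)$.*

Now assume unit demand and fix $x\in(0,1)$. We price good $j$ from the distribution by setting
$$t^*=\min\{t:\mathcal D(C_S(t))\le x\}.$$
The vector $p_S(t^*)$ is our half-empirical equilibrium.

In the tie-free case, its cell $C_S(t^*)$ has mass exactly $x$. To handle atoms, give each buyer an independent uniform mark in $[0,1]$, and let $C^-=\bigcap_{t<t^*}C_S(t)$. The *half-empirical cell* is
$$R_S=\big(C_S(t^*)\times[0,1]\big)\cup\big((C^-\setminus C_S(t^*))\times[0,a)\big),$$
where $a\in[0,1]$ is the smallest number that gives $R_S$ mass $x$.

**Theorem 4 (Half-Empirical Cells Do Not Overfit).** *Let $\mathcal D$ be any unit-demand distribution, and let $N$ be the number of marked sample buyers in $R_S$.*

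1. *$N$ has exactly the law $\mathrm{Bin}(n,x)$.*
2. *If $N>s_j$, then every Walrasian $p$ satisfies $C_j(p)\times[0,1]\subseteq R_S$.*

So although $R_S$ depends on $m$ fitted prices, the number of sample buyers in it has the same law as for a set fixed in advance.

### 3.2 Empirical Equilibria

The cell $R_S$ depends on $\mathcal D$, so the seller cannot compute it. We use it only to control the equilibria that the seller can compute.

**Theorem 5 (Per-Good Demand Bounds).** *Let $\mathcal D$ be any unit-demand distribution, let $j$ be any good, and let $x\in(0,1)$.*

1. *We have*
$$\Pr\big(D_j(p)>x\text{ for some Walrasian }p\big)\le\Pr\big(\mathrm{Bin}(n,x)\le s_j\big).$$
2. *If $\mathcal D$ is tie-free, then*
$$\Pr\big(\bar p_j>0\text{ and }D_j(\bar p)<x\big)\le\Pr\big(\mathrm{Bin}(n,x)\ge s_j-1\big).$$

Neither bound involves $m$ or the other supplies. Part 1 is an equality for a single good with positive atomless values and $n>s_j$, since the lowest Walrasian price is then the $(s_j+1)$-st highest value.

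To state a welfare guarantee, consider a future market with $\rho n$ fresh buyers and supplies $\rho s_j$, for an integer $\rho\ge1$. Buyers arrive in the order drawn. Each requests her best option, receives it if stock remains, and otherwise leaves.

**Corollary 6 (Logarithmic Supply Suffices).** *Let $\mathcal D$ be unit-demand, let $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1)$, and suppose that every $s_j\ge4\varepsilon^{-2}\ln(3m/\delta)$. With probability at least $1-\delta$, all of the following hold.*

1. *Every Walrasian $p$ satisfies $nD_j(p)\le(1+\varepsilon)s_j$ for all $j$.*
2. *At the Walrasian vector that the seller selects from $S$, each good $j$ is strictly demanded by at most $(1+2\varepsilon)s_j$ of $n$ fresh buyers.*
3. *If $\mathcal D$ is tie-free with finite means, then posting $\bar p$ in the future market gives expected welfare at least $1-4\varepsilon$ times the expected optimum.*

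No upper bound on the values is needed. Taking $\rho\approx1/\varepsilon$ in part 3 shows that, for i.i.d. assignment, learning prices once from an $\varepsilon$-fraction of the arrivals needs capacities of only $O(\varepsilon^{-3}\log(m/\delta))$.

### 3.3 The Exact Joint Law

Theorem 4 rests on the fact that buyers strictly inside one cell do not move the prices. When every good sells out, a version of this holds for all cells at once, and it determines their joint law.

**Theorem 7 (Dirichlet Demand Shares).** *Let $\mathcal D$ be unit-demand and tie-free, with positive values. Suppose that $s_0:=n+1-\sum_{j=1}^ms_j\ge1$. Then*
$$\big(D_0(\bar p),D_1(\bar p),\dots,D_m(\bar p)\big)\sim\mathrm{Dirichlet}(s_0,s_1,\dots,s_m).$$

The same argument applies to multivariate ranks. Let $X_1,\dots,X_n$ be i.i.d. from a law $P$ with a density on $\mathbb R^d$, and fix distinct points $g_0,\dots,g_n\in\mathbb R^d$. The *rank* of $y\in\mathbb R^d$ is the index $k$ such that $y$ is matched to $g_k$ in the least-squares matching of $X_1,\dots,X_n,y$ to these points. Let $V_k$ be the set of points of rank $k$.

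**Corollary 8 (Wilks' Law for Transport Ranks).** *The vector $(P(V_0),\dots,P(V_n))$ is uniform on the simplex. Hence any fixed set of $a\in[n]$ ranks has coverage distributed as $\mathrm{Beta}(a,n+1-a)$, and*
$$\Pr\Big(\max_{a\in[n]}\big|P(V_0\cup\dots\cup V_{a-1})-a/n\big|>\varepsilon\Big)\le2e^{-2n\varepsilon^2}.$$

If the $g_k$ are ordered by norm, these unions are center-outward quantile regions. Their coverage is thus as accurate in every dimension as it is on the line.

### 3.4 Gross Substitutes

A buyer who takes several goods affects other prices even while she demands $j$, so part 4 of Lemma 3 no longer applies. The nested cells remain, and each added buyer can raise the demand for $j$ by at most $K$.

**Theorem 9 (Bundles of Size $K$).** *Let $\mathcal D$ be supported on gross-substitutes buyers with bundle size at most $K$. For every good $j$ and every $\varepsilon\in(0,1]$,*
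$$\Pr\big(nD_j(p)>(1+\varepsilon)s_j\text{ for some Walrasian }p\big)\le2\exp\Big(-\frac{\varepsilon^2s_j}{8K}\Big).$$

Supply $8K\varepsilon^{-2}\ln(2m/\delta)$ therefore protects all goods with probability $1-\delta$. Since $K\le m$, this improves $\tilde O(m^2/\varepsilon^2)$ to $\tilde O(m/\varepsilon^2)$ for all gross substitutes.

## 4 LOWER-BOUND EXAMPLES

Both examples defeat *every* Walrasian vector, so a better rule for selecting an equilibrium cannot avoid them.

**Proposition 10 (The Logarithm Is Necessary).** *Let $m\ge2$, $\varepsilon\in(0,\frac12]$, $s\ge3/\varepsilon^2$ and $n\ge2ms$, and give every good supply $s$. There is a unit-demand distribution for which, with probability at least $1-\exp(-me^{-14\varepsilon^2s})$, some good $j$ has $nD_j(p)>(1+\varepsilon)s$ at every Walrasian $p$.*

In this range, a failure probability of at most $\delta\le\frac12$ requires $s\ge\ln(m/2\delta)/(14\varepsilon^2)$. This matches Corollary 6 up to constants.

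**Proposition 11 (The Bundle Size Is Necessary).** *For every integer $s\ge1$, there is a gross-substitutes market with $m=24s+1$ goods, bundle size $16s-1$ and all supplies at least $s$, with the following property. For every sample and every Walrasian $p$, a fixed good $j$ of supply $s$ has $nD_j(p)\ge2s$.*

## 5 CONCLUSION

For unit-demand buyers, Walrasian prices generalize once supplies reach order $\varepsilon^{-2}\log(m/\delta)$, and this threshold is tight. The other goods do not worsen the over-demand bound for any one good. The logarithm comes only from asking all goods to succeed at once.

For gross substitutes, the relevant quantity is the number of goods one buyer can take. At constant $\varepsilon$ and $\delta$, the supply needed to protect one good is $\Theta(K)$. We have not determined whether $K$ must multiply $\varepsilon^{-2}\log(m/\delta)$.

All of our results assume i.i.d. buyers. The welfare guarantee also assumes that a refused buyer leaves, and it does not cover buyers who move on to a second choice.

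## A Proofs

The extremal minimizers used below are semialgebraic functions of the finite values, and hence measurable. Write $e_j$ for the $j$-th unit vector. For all small $h>0$, the difference $u_v(p+he_j)-u_v(p)$ equals $-h$ if $v\in C_j(p)$, and equals $0$ otherwise.

### Proof of Lemma 3

Parts 1–3 are comparative statics in the style of Topkis (1978). We first show that, for $c\ge0$,
$$p_j=q_j-c\ \text{ and }\ p\ge q-c\mathbf 1\quad\Longrightarrow\quad C_j(q)\subseteq C_j(p).\tag{3}$$
Apply (1) to $p$ and $q+he_j$. The two vectors on its left side are $p+he_j$ and $q$. Hence
$$u_v(p+he_j)-u_v(p)\le u_v(q+he_j)-u_v(q),$$
which gives (3).

*Part 1.* Put $p=p_S(t)$ and $q=p_S(t+c)$. The vectors $p\wedge q$ and $p\vee q$ lie on the slices $t$ and $t+c$. By submodularity, both minimize $\Phi_S$ on their slices. Maximality of $q$ gives $p\le q$.

Likewise, $(q-c\mathbf 1)\vee p$ and $q\wedge(p+c\mathbf 1)$ lie on the slices $t$ and $t+c$, so by (1) both are minimizers. Maximality of $p$ gives $q-c\mathbf 1\le p$. The inclusion of cells follows from (3).

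*Part 2.* A Walrasian $p$ minimizes $\Phi_S$ on its slice, so $p\le p_S(p_j)$. Then (3) with $c=0$ gives the inclusion. The vector $p_S(p_j)$ is nonnegative and has the same objective value as $p$, so it is also Walrasian. Hence at most $s_j$ sample buyers strictly demand $j$ there.

*Part 3.* Put $p=p_S(t)$ and $p'=p_{S'}(t)$. Submodularity and $\Phi_S(p\wedge p')\ge\Phi_S(p)$ give $\Phi_S(p\vee p')\le\Phi_S(p')$. The added utilities are nonincreasing in prices, so $\Phi_{S'}(p\vee p')\le\Phi_{S'}(p')$. Maximality of $p'$ gives $p\le p'$, and (3) applies.

*Part 4.* Let $p$ be whichever of $p_S(t)$ and $p_{S+v}(t)$ satisfies $v\in C_j(p)$. Near $p$ on the slice, $u_v$ equals the constant $v_j-t$. So $\Phi_S$ and $\Phi_{S+v}$ differ by a constant there, and by convexity $p$ minimizes both on the slice.

Suppose the other function had a largest minimizer $p'\ne p$. Then $p'\ge p$, and the points of the segment $[p,p']$ close to $p$ would minimize both functions. This contradicts the maximality of $p$. ∎

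### Proof of Theorem 4

We first check that $R_S$ is well defined. By Lemma 3, the curve $p_S(\cdot)$ is continuous and the cells decrease in $t$. Cells are defined by strict inequalities, so $C_S(t)=\bigcup_{t'>t}C_S(t')$. Thus $t\mapsto\mathcal D(C_S(t))$ is nonincreasing and right-continuous.

The other prices are nonnegative, so each buyer lies in $C_S(t)$ for all sufficiently negative $t$. She lies outside it for $t\ge v_j$. Hence $t^*$ exists, and $\mathcal D(C_S(t^*))\le x\le\mathcal D(C^-)$, as required.

*Part 1.* We claim that, for a marked buyer $z$,
$$z\in R_S\ \text{ or }\ z\in R_{S+z}\quad\Longrightarrow\quad R_{S+z}=R_S.\tag{4}$$
Let $t^*$ be the threshold of the region known to contain $z$. Then $z$ lies in that list's cell for every $t<t^*$. By part 4 of Lemma 3, the two price curves agree for $t<t^*$, and by continuity they agree at $t^*$. The two thresholds, and therefore the two regions, coincide.

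Keep the supplies fixed. Let $\alpha_r$ be the probability that an i.i.d. marked list of length $r$ has no member in its own half-empirical cell, with $\alpha_0=1$. Fix $I\subseteq[n]$, and let $S_{-I}$ be $S$ with the buyers in $I$ deleted. Applying (4) one buyer at a time shows that the following events are equal:

- The members of $S$ in $R_S$ are exactly those indexed by $I$.
- No member of $S_{-I}$ lies in $R_{S_{-I}}$, and every buyer indexed by $I$ lies in it.

Conditionally on $S_{-I}$, the region $R_{S_{-I}}$ is fixed and has mass $x$. The event therefore has probability $x^{|I|}\alpha_{n-|I|}$. Summing over $I$ gives
$$\sum_{k=0}^n\binom nk x^k\alpha_{n-k}=1\qquad\text{for every }n\ge0.$$
These equations determine $\alpha_n$ recursively, and $\alpha_n=(1-x)^n$ solves them. Hence $\Pr(N=k)=\binom nkx^k(1-x)^{n-k}$.

*Part 2.* Let $p$ be Walrasian. If $p_j<t^*$, then $R_S\subseteq C_S(p_j)\times[0,1]$, so $N\le s_j$ by part 2 of Lemma 3. Thus $N>s_j$ forces $p_j\ge t^*$, and then $C_j(p)\subseteq C_S(p_j)\subseteq C_S(t^*)$. ∎

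### Ties at the highest prices

Fix an equilibrium allocation at $\bar p$ in a unit-demand market. Call option $0$, and every good that is not sold out, a *root*. All roots have price zero.

**Lemma 12.** *If $\mathcal D$ is tie-free, then almost surely the following hold. Each sold-out good $k$ has exactly one assigned buyer who is indifferent at $\bar p$. She has exactly two best options, $k$ and some $\pi(k)$, and iterating $\pi$ leads to a root. Every other buyer has a unique best option.*

*Proof.* Let $J$ be a nonempty set of sold-out goods. Suppose every buyer assigned to $J$ had all her best options in $J$. Raising the prices in $J$ by a small common amount would then preserve the equilibrium, contradicting the maximality of $\bar p$. So some buyer assigned to a good $k\in J$ has a best option $\pi(k)\notin J$.

Start with $J$ equal to the set of all sold-out goods, remove this $k$, and repeat. This defines $\pi$, and iterating $\pi$ leads to a root.

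Now merge the roots into one vertex, and join each buyer to her best options. The assignment edges and the edges defining $\pi$ form a spanning tree, so any further edge closes a cycle. Prices cancel along that cycle, leaving
$$\sum_l\big(v^{(i_l)}_{k_l}-v^{(i_l)}_{k'_l}\big)=0$$
for distinct buyers $i_l$ and options $k_l\ne k'_l$. The summands are independent and atomless. Each of the finitely many possible relations therefore has probability zero. ∎

### Proof of Theorem 5

For part 1, Theorem 4 shows that $D_j(p)>x$ for a Walrasian $p$ forces $N\le s_j$, and that $N\sim\mathrm{Bin}(n,x)$.

For part 2, the vector $p_S(\bar p_j)$ is Walrasian and at least $\bar p$, so it equals $\bar p$. If $D_j(\bar p)<x$, then $t^*\le\bar p_j$, and so $C_j(\bar p)\subseteq C_S(t^*)$. If also $\bar p_j>0$, then $j$ is sold out, and Lemma 12 places $s_j-1$ sample buyers in $C_j(\bar p)$. Hence $N\ge s_j-1$. ∎

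### Proof of Corollary 6

For each good $j$, we bound three failure probabilities by $e^{-\varepsilon^2s_j/4}\le\delta/(3m)$.

- Apply part 1 of Theorem 5 and (2) with $x=(1+\varepsilon)s_j/n$. If $x\ge1$, there is nothing to prove. This gives part 1.
- Given part 1, the fresh strict demand is binomial with mean at most $(1+\varepsilon)s_j$. Apply (2) with $a=(1+2\varepsilon)s_j\le2s_j$. This gives part 2.
- In the tie-free case, apply part 2 of Theorem 5 and (2) with $x=(1-\varepsilon)s_j/n$, using $\varepsilon s_j-1\ge\frac34\varepsilon s_j$. If $x\ge1$, then $j$ cannot sell out and $\bar p_j=0$. This gives $\bar p_j\,nD_j(\bar p)\ge(1-\varepsilon)\bar p_js_j$.

It remains to deduce part 3. Condition on $S$ and put $\sigma=\rho s_j$. The number $B$ of future requests for $j$ is binomial with mean $\lambda\le(1+\varepsilon)\sigma$.

If $\lambda\le\sigma/2$, then $(B-\sigma)_+\le(B-\lambda)^2/(4(\sigma-\lambda))$, so $\mathbb E(B-\sigma)_+\le\lambda/(2\sigma)\le\varepsilon\lambda$. If $\lambda>\sigma/2$, then $\mathbb E(B-\sigma)_+\le\sqrt\lambda+\varepsilon\sigma\le3\varepsilon\lambda$. In both cases, $\mathbb E\min(B,\sigma)\ge(1-3\varepsilon)\lambda$.

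Whether a buyer is served depends only on the sequence of requests, and $v_j\ge0$ on $C_j(\bar p)$. The expected welfare is therefore at least
$$\begin{aligned}
(1-3\varepsilon)\,\rho n\sum_j\mathbb E\big[v_j\mathbf 1\{v\in C_j(\bar p)\}\big]
&=(1-3\varepsilon)\,\rho n\Big(\mathbb E\,u_v(\bar p)+\sum_j\bar p_jD_j(\bar p)\Big)\\
&\ge(1-4\varepsilon)\Big(\rho n\,\mathbb E\,u_v(\bar p)+\sum_j\rho s_j\bar p_j\Big).
\end{aligned}$$
The last bracket is the expectation of the future market's $\Phi$ at $\bar p$. It is therefore at least the expected optimal welfare. ∎

### Proof of Theorem 7

Let $\mathcal D$ be any tie-free distribution on $\mathbb R^m$, and let $s=(s_0,\dots,s_m)$ be positive integers with sum $n+1$. Call $p\in\mathbb R^m$, with $p_0=0$, a *tree price for $(S,s)$* if both of the following hold:

- There are $m$ buyers with exactly two best options each, and these pairs form a spanning tree on $\{0,\dots,m\}$.
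- For each $k$, exactly $s_k-1$ of the remaining buyers have $k$ as their unique best option.

*Existence.* Suppose all values are positive. If some good were not sold out, its price would be zero. Since $n\ge\sum_{j\ge1}s_j$, some buyer would hold option $0$ while strictly preferring that good, which is impossible. So $0$ is the only root, and by Lemma 12, $\bar p$ is almost surely a tree price.

For general values, add a large integer to every value of every good, and subtract it from the resulting prices. There are only countably many such shifts, so a tree price again exists almost surely.

*Uniqueness.* Let $p$ and $p'$ be tree prices. Root the tree of $p$ at $0$. Give each indifferent buyer her option farther from the root, and give every other buyer her best option. This assignment fills the quotas $(s_0-1,s_1,\dots,s_m)$.

For any $q\in\mathbb R^m$, an assignment with these quotas has total value at most $\Phi_S(q)$, with equality exactly when every buyer receives a best option at $q$. Applying this to the assignments built from $p$ and from $p'$ gives $\Phi_S(p)=\Phi_S(p')$. Hence the assignment built from $p$ also gives every buyer a best option at $p'$.

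Suppose $\max_k(p'_k-p_k)>0$, and let $J$ be the set of maximizers. Since $0\notin J$, some $k\in J$ has its parent outside $J$. The indifferent buyer assigned to $k$ strictly prefers that parent at $p'$, a contradiction. So $p'\le p$, and by symmetry $p'=p$.

*Moments.* Let $p$ be the tree price for $(S,s)$. Fix nonnegative integers $a=(a_0,\dots,a_m)$ with sum $r$. Fix labels $\ell_1,\dots,\ell_r$ in which each $k$ appears $a_k$ times, and draw a list $T$ of $r$ further buyers. Then $\mathbb E\prod_kD_k(p)^{a_k}$ is the probability that, for each $i$, the $i$-th buyer of $T$ has unique best option $\ell_i$ at $p$.

On this event, $p$ is also the tree price for $(S+T,s+a)$. Conversely, suppose the buyers of $T$ have these unique best options at the tree price for $(S+T,s+a)$. Deleting them shows that this price is $p$. So we may compute the probability at the tree price of the enlarged sample.

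That price is a symmetric function of the $n+r$ buyers, and exactly $s_k+a_k-1$ of them lie in cell $k$. By exchangeability,
$$\mathbb E\prod_{k=0}^mD_k(p)^{a_k}=\frac{n!}{(n+r)!}\prod_{k=0}^m\frac{(s_k+a_k-1)!}{(s_k-1)!}.$$
These are the moments of $\mathrm{Dirichlet}(s_0,\dots,s_m)$, and moments determine a law with bounded support. ∎

### Proof of Corollary 8

Take $m=n$, all $s_k=1$, and $v_k(y)=\langle y,g_k-g_0\rangle$. These values are tie-free, and a matching minimizes squared distance exactly when it maximizes total value. Let $p$ be the tree price of the sample.

Suppose $y$ has unique best option $k$ at $p$. Root the tree at $k$, assign $y$ to $k$, and give each sample point its option farther from the root. In this matching, every point receives a best option at $p$. The matching is therefore optimal, and every optimal matching has the same property. So $y$ has rank $k$.

Ties have $P$-measure zero, so $P(V_k)=D_k(p)$. By the proof of Theorem 7, these masses are $\mathrm{Dirichlet}(1,\dots,1)$. The Beta law follows by summing coordinates. The partial sums are distributed as the order statistics of $n$ uniform variables, so the last claim is the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). ∎

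### Proof of Theorem 9

Let $t$ be the lowest price of $j$ among the Walrasian vectors for $S$, and put $\mu=\mathcal D(C_S(t))$. By parts 1 and 2 of Lemma 3, $D_j(p)\le\mu$ for every Walrasian $p$. Draw a list $T$ of $r$ further buyers, and put $S'=S+T$.

*Step 1: at most $s_j+rK$ members of $S'$ lie in $C_{S'}(t)$.* Let $N'$ be their number, and put $g(\tau)=\Phi_{S'}(p_{S'}(\tau))$. Raising only the price of $j$ shows that, for small $h>0$,
$$g(t+h)\le g(t)+(s_j-N')h.\tag{5}$$

Put $p=p_S(t)$, $q=p_{S'}(t+h)$ and $w=(q-h\mathbf 1)\vee p$. The vector $w$ lies on slice $t$. Since $p$ is Walrasian for $S$, we have $\Phi_S(q\wedge(p+h\mathbf 1))\ge\Phi_S(p)$. So (1) gives $\Phi_S(w)\le\Phi_S(q)$.

Also $w\ge q-h\mathbf 1$, so each $v\in T$ has $u_v(w)\le u_v(q)+Kh$. Therefore
$$g(t)\le\Phi_{S'}(w)\le g(t+h)+rKh.$$
Together with (5), this gives $N'\le s_j+rK$.

*Step 2: moments.* As $\tau$ varies, the sets of indices of members of $S'$ lying in $C_{S'}(\tau)$ are nested, and they are empty for large $\tau$. Let $A$ be the largest of them that has at most $s_j+rK$ elements. Permuting $S'$ permutes $A$ in the same way.

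Suppose every buyer of $T$ lies in $C_S(t)$. By part 3 of Lemma 3, they all lie in $C_{S'}(t)$. By Step 1, their indices then all lie in $A$. Exchangeability gives
$$\mathbb E\mu^r\le\binom{s_j+rK}{r}\Big/\binom{n+r}{r}\le\Big(\frac{s_j+rK}{n}\Big)^r.$$

*Step 3: the tail.* Take $r=\lfloor\varepsilon s_j/(2K)\rfloor$. By Markov's inequality,
$$\Pr\big(n\mu>(1+\varepsilon)s_j\big)\le\Big(\frac{1+\varepsilon/2}{1+\varepsilon}\Big)^r\le e^{-\varepsilon r/4}\le2e^{-\varepsilon^2s_j/(8K)}.\qquad∎$$

### Proof of Proposition 10

Each buyer picks one good uniformly at random, values it uniformly in $[0,1]$, and values the other goods at $0$. Put $x=(1+\varepsilon)s/n$, so that $mx\le\frac34$. Let $N_j\sim\mathrm{Bin}(n,x)$ count the sample buyers with $v_j\ge1-mx$.

If $N_j<s$, then $j$ cannot sell out at a price of $1-mx$ or more. Every Walrasian $p$ then has $p_j<1-mx$, and so $D_j(p)=(1-p_j)/m>x$.

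The reverse Chernoff bound of Klein and Young (2015) states that
$$\Pr\big(\mathrm{Bin}(n,x)\le(1-\varepsilon)nx\big)\ge e^{-9\varepsilon^2nx}$$
whenever $x,\varepsilon\le\frac12$ and $\varepsilon^2nx\ge3$. Since $(1-\varepsilon)nx<s$, it gives $\Pr(N_j<s)\ge e^{-14\varepsilon^2s}$.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). Hence
$$\Pr(N_j\ge s\text{ for all }j)\le\prod_j\Pr(N_j\ge s)\le\exp\big(-me^{-14\varepsilon^2s}\big).\qquad∎$$

### Proof of Proposition 11

Take $n=4s$. There is one *hub* good $j$ with supply $s$, and there are $2n$ *clusters* of three goods each. The supplies in each cluster are $3s$, $3s$ and $2s-1$, which sum to $2n-1$.

A buyer has a uniformly random type $k\in[2n]$, and her value is the sum of two parts:

- From each cluster other than $k$, she may take up to two goods, worth $3$ each.
- She may also take one of the following: a good of cluster $k$, worth $2$, or the hub, worth $1$.

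This is an additive valuation on a partition matroid, so it satisfies gross substitutes. Its bundle size is $2(2n-1)+1=16s-1$.

*The hub has price zero.* In each cluster, number the units $1,\dots,2n-1$, good by good. Order the buyers, placing a buyer of the cluster's own type last if there is one. For $l<n$, give buyer $l$ the units $l$ and $l+n$. These belong to different goods, since no good has more than $3s<n$ units. Give the last buyer unit $n$, and let buyers of the cluster's own type keep only one unit.

Every buyer now obtains her maximum, $2$, from the second part of her valuation. She also obtains her maximum from every other cluster whose type appears in $S$. Each remaining cluster is fully allocated, at value $3$ per unit. The allocation is therefore optimal. It leaves the hub unsold, so $p_j=0$ at every Walrasian $p$.

*Clusters of unseen types are expensive.* Let type $k$ be absent from $S$. If exactly one or two goods of cluster $k$ cost less than $3$, then all $n$ buyers strictly demand them, which exceeds their supply. If all three cost less than $3$, then the buyers take $2n$ units from the cluster, which also exceeds supply. So all three goods cost at least $3$.

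A fresh buyer of an unseen type therefore strictly demands the hub. At least $n$ of the $2n$ types are unseen, so $nD_j(p)\ge n/2=2s$. ∎
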